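\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vh}{\overline{v}}

\title{Optimal Diffusion Auctions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diffusion auction, a seller relies on buyers to invite their own competitors from a social network. For independent valuations with monotone hazard rates on a common bounded interval, Zhang, Zheng and Zhao showed that the need for invitations costs no revenue if the number of buyers is known. Their mechanism $k$-PWM is incentive compatible and individually rational on every network, and it is optimal on every connected network with $k$ buyers. We give a short, self-contained proof of this theorem for the same mechanism. We view $k$-PWM as giving each buyer the best offer on a menu that she can only shrink by misreporting. One set inclusion then shows that the item is never sold twice. Under the same assumptions, we also give short proofs that no mechanism is optimal on all networks and, for identical priors, of the tight approximation ratio of their second mechanism, CWM.
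\end{abstract}

\section{Introduction}

Myerson's mechanism maximizes the expected revenue from selling one item to a fixed group of buyers with independent valuations~\cite{myerson}. In a \emph{diffusion auction}, a model introduced by Li et al.~\cite{li17}, the group is no longer fixed. The seller reaches only her neighbors in a social network, and everyone else has to be invited by another buyer. Myerson's mechanism is then open to manipulation, since a buyer may profit from keeping a strong rival uninformed.

Zhang, Zheng and Zhao~\cite{zzz} studied how much revenue survives this constraint when valuations are independent and have monotone hazard rates on a common bounded interval. Their main result~\cite[Theorems 5 and 6]{zzz} is that the \emph{$k$-Partial Winner of Myerson's} ($k$-PWM) is incentive compatible (IC) and individually rational (IR) on all networks, and optimal on the connected networks with $k$ buyers. Their proof introduces potential winners, shows that they form a chain under the critical-buyer relation of~\cite{li17}, and deduces that at most one of them is a $k$-partial potential winner. It then checks false bids and withheld invitations separately, with cases according to the number of buyers who remain.

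In this paper, we prove the same theorem without potential winners, critical buyers, the chain, or the case analysis. Call a set of buyers a \emph{market} of buyer $i$ if she can make it the set of participants by withholding invitations. The proof consists of two observations.
\begin{itemize}
\item $k$-PWM gives each buyer her best Myerson outcome among her markets of size $k$. A misreport creates no new market and changes no price, so it cannot help her.
\item A market that excludes buyer $j$ is a proper subset of every market of $j$. If there were two winners, the market of the weaker would exclude the stronger, so their markets could not both have size $k$.
\end{itemize}
The full argument is in Section~\ref{sec:pwm}. It relies only on Myerson's revenue bound, whose standard proof we include.

We also reprove the other theorems of~\cite{zzz}. The impossibility of a mechanism that is optimal on all networks follows by comparing one buyer's expected utility in two networks. Combined with the main proof, this determines exactly which families of buyer sets admit an optimal mechanism. For the \emph{Closest Winner of Myerson's} (CWM) with identical priors, a comparison of two prices replaces the integration in the original analysis.

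\subsection{Other Related Work}

Both $k$-PWM and CWM, and their guarantees, are due to~\cite{zzz}, and we know of no other proof of those guarantees. Our Lemma~\ref{lem:nest} is a direct form of the size comparison that ends the proof of~\cite[Lemma 4]{zzz}. The new point is that it needs none of the preparation made there. Letting a mechanism deviate on a buyer's behalf is the idea of the revelation principle~\cite{myerson}, and reading a mechanism as a menu is the taxation principle~\cite{rochet}. For diffusion auctions, Li, Hao and Zhao~\cite{li20} characterized IC by conditions that include payments being non-increasing in invitations, and Guo et al.~\cite{guo} developed a theory of monotone allocation rules. Our menus are an instance of this monotonicity of payments, although we do not invoke either result. Revenue has also been studied for referral auctions~\cite{bhatt}, for diffusion auctions with reserve prices~\cite{huang}, and for randomized diffusion auctions~\cite{prob}.

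\section{Preliminaries}

\subsection{The Model}

We use the model of~\cite{zzz}. A network consists of a seller $s$ with one item and a finite set $N$ of buyers, who are labeled by positive integers. The seller has neighbors $r_s\subseteq N$. The type $t_i=(v_i,r_i)$ of buyer $i$ consists of a valuation $v_i\in[\vl,\vh]$, where $0\le\vl<\vh<\infty$, and a set of neighbors $r_i\subseteq N\setminus\{i\}$. Her report $t_i'=(v_i',r_i')$ consists of a bid $v_i'\in[\vl,\vh]$ and a set of invitations $r_i'\subseteq r_i$. A buyer is \textbf{valid} if a path of invitations leads to her from $s$, who invites all of $r_s$. We write $V(t')$ for the set of valid buyers. A shortest path to $i$ uses none of her own invitations, so her report does not affect whether she is valid.

\begin{definition}
A \textbf{diffusion auction mechanism} assigns to each buyer an allocation $\pi_i(t')\in\{0,1\}$ and a payment $p_i(t')\in\mathbb{R}$, with $\sum_i\pi_i(t')\le1$. Both are zero for invalid buyers, and the outcome depends only on $r_s$ and the reports of the valid buyers. The utility of $i$ is $u_i=\pi_iv_i-p_i$. The mechanism is \textbf{IR} if reporting $t_i$ gives each buyer $i$ non-negative utility, and \textbf{IC} if reporting $t_i$ maximizes her utility, in both cases whatever the others report.
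\end{definition}

The neighbor sets form the \textbf{structure profile} $r=(r_s,(r_i)_{i\in N})$. Let $R_k$ be the set of structure profiles with $k$ buyers, all reachable from $s$, and let $R=\bigcup_{k\ge1}R_k$. Valuations are independent. The prior $F_i$ of $v_i$ has a density $f_i$ that is positive on $(\vl,\vh)$, and its hazard rate $f_i/(1-F_i)$ is non-decreasing. The revenue is $\sum_ip_i$ under truthful reports, and mechanisms are assumed measurable.

\begin{definition}
An IC and IR mechanism is \textbf{optimal over} $S\subseteq R$ if there is no $r\in S$ at which another IC and IR mechanism has higher expected revenue.
\end{definition}

\subsection{Myerson's Mechanism}

The \textbf{virtual bid} of $i$ is $\phi_i(v_i')$, where $\phi_i(x)=x-(1-F_i(x))/f_i(x)$ is extended to the endpoints by limits. The function $\phi_i$ is strictly increasing. Also $\phi_i(\vh)=\vh$, because the hazard rate is non-decreasing and has a divergent integral. We \emph{rank} buyers by virtual bid, breaking ties by label.

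\begin{framed}
\noindent\textbf{Myerson's Mechanism}

\noindent\textsc{Input:} a set $X$ of buyers and their bids.
\begin{enumerate}
\item Buyer $i\in X$ \emph{wins in $X$} if she ranks first in $X$ and $\phi_i(v_i')\ge0$.
\item Her \emph{price in $X$} is
\[
q_i(X)=\inf\{x\in[\vl,\vh] : \phi_i(x)\ge0 \text{ and } \phi_i(x)\ge\phi_j(v_j')\text{ for all } j\in X\setminus\{i\}\}.
\]
\end{enumerate}
\noindent\textsc{Output:} the winner, if any, gets the item at her price. Nobody else pays.
\end{framed}

The price $q_i(X)$ does not depend on the report of $i$. Since $\phi_i$ is strictly increasing,
\begin{equation}\label{eq:threshold}
i\text{ wins in }X\text{ if }v_i'>q_i(X),\qquad i\text{ loses in }X\text{ if }v_i'<q_i(X).
\end{equation}
Thus the mechanism is IC and IR when $X$ is fixed. Let $\pi_i^X$ indicate that $i$ wins in $X$ under truthful bids, and let $\OPT(X)=\E[\max\{0,\max_{i\in X}\phi_i(v_i)\}]$.

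\begin{lemma}[Myerson~\cite{myerson}]\label{lem:myerson}
Among IC and IR auctions for a fixed set $X$ without diffusion, the highest expected revenue is $\OPT(X)$, and Myerson's mechanism attains it. Every such auction that attains it has $\E[u_i]=\E[\pi_i^X\cdot(v_i-\phi_i(v_i))]$ for all $i\in X$.
\end{lemma}

\begin{proof}
Fix the other bids, and let $\pi_i(x)$ and $u_i(x)$ be the allocation and utility of a truthful buyer $i$ with valuation $x$. IC says that $u_i(y)\ge u_i(x)+(y-x)\pi_i(x)$ for all $x,y$, so $u_i(x)=u_i(\vl)+\int_{\vl}^x\pi_i(z)\,\mathrm{d}z$. Taking expectations and exchanging the order of integration gives
\[
\E[u_i]=c_i+\E[\pi_i\cdot(v_i-\phi_i(v_i))],
\]
where $c_i=\E[u_i(\vl)]\ge0$ by IR. The expected revenue is therefore $\E[\sum_i\pi_i\phi_i(v_i)]-\sum_ic_i\le\OPT(X)$. Virtual bids are almost surely distinct and nonzero. Hence equality holds exactly when $c_i=0$ and $\pi_i=\pi_i^X$ almost surely for all $i$, as in Myerson's mechanism.
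\end{proof}

\begin{proposition}[\cite{zzz}]\label{prop:bound}
At a structure profile $r\in R$ with buyer set $N$, every IC and IR diffusion auction mechanism has expected revenue at most $\OPT(N)$.
\end{proposition}

\begin{proof}
With the invitations held fixed at $r$, the mechanism is an IC and IR auction for $N$ without diffusion, so Lemma~\ref{lem:myerson} applies.
\end{proof}

\section{Optimal Diffusion Mechanisms}

By Proposition~\ref{prop:bound}, an IC and IR mechanism is optimal over $R_k$ if it runs Myerson's mechanism whenever exactly $k$ buyers are valid. The task is to choose the remaining outcomes so that IC holds.

\subsection{Myerson's Mechanism with a Quota}

We begin with some intuition, on which the main proof does not depend. The first attempt is to cancel the sale unless exactly $k$ buyers are valid. This fails in larger networks.

\begin{example}\label{ex:quota}
Let $k=3$, $r_s=\{1,2\}$ and $r_1=\{3,4\}$, with no other links. Let the priors be uniform on $[0,1]$ and let $(v_1,v_2,v_3,v_4)=(0.8,0.55,0.6,0.9)$. If buyer $1$ invites both neighbors, the sale is canceled. If she invites only buyer $3$, she gets the item for $0.6$.
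\end{example}

The model allows negative payments, so money can repair the attempt.

\begin{proposition}\label{prop:cash}
The following mechanism is IC, IR and optimal over $R_k$. Let $m=|V(t')|$. If $m<k$, do nothing. If $m=k$, run Myerson's mechanism on $V(t')$. If $m>k$, keep the item and pay $\vh$ to every valid buyer.
\end{proposition}

\begin{proof}
Consider a valid buyer. Her misreports never enlarge $V(t')$. If the truth gives $m>k$, her utility is $\vh$, which no outcome exceeds. If it gives $m=k$, her utility is non-negative, and a misreport either leaves her in the same Myerson auction or cancels the sale. If it gives $m<k$, every report yields zero. Proposition~\ref{prop:bound} gives optimality.
\end{proof}

The mere existence of an optimal mechanism over $R_k$ is thus immediate. However, this mechanism runs a deficit in every network with more than $k$ valid buyers. The theorem of~\cite{zzz} is stronger, since $k$-PWM never pays a buyer. We now prove that theorem.

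\subsection{The Partial Winner of Myerson's}\label{sec:pwm}

\begin{definition}
Given $t'$, a \textbf{market} of a valid buyer $i$ is the set of buyers who remain valid when $i$ alone replaces $r_i'$ by some $r_i''\subseteq r_i'$.
\end{definition}

Every market of $i$ contains $i$ and is contained in $V(t')$, which is itself a market of $i$.

\begin{lemma}\label{lem:nest}
If $X$ is a market of $i$, $Y$ is a market of $j$, and $j\notin X$, then $X\subsetneq Y$.
\end{lemma}

\begin{proof}
Each member of $X$ is reached from $s$ by a path of invitations whose buyers all lie in $X$. This path avoids $j$, so it survives whatever $j$ withholds. Hence $X\subseteq Y$, while $j\in Y\setminus X$.
\end{proof}

\begin{framed}
\noindent\textbf{The $k$-Partial Winner of Myerson's ($k$-PWM)}

\noindent\textsc{Input:} a report profile $t'$.

\smallskip
\noindent A valid buyer gets the item if she wins in at least one of her markets of size $k$. She pays her lowest price among the markets of size $k$ in which she wins. All other allocations and payments are zero.

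\smallskip
\noindent\textsc{Output:} the resulting $\pi$ and $p$.
\end{framed}

This is exactly the mechanism of~\cite{zzz}, which is stated there in three cases. If $|V(t')|<k$, there is no market of size $k$ and nothing is sold. If $|V(t')|=k$, the only such market is $V(t')$, and the rule is Myerson's mechanism. If $|V(t')|>k$, the rule sells to the buyer called the $k$-partial potential winner in~\cite{zzz}, at her minimal $k$-partial potential payment. In Example~\ref{ex:quota}, buyer $1$ now gets the item for $0.6$ even when she invites buyer $4$.

\begin{theorem}[{\cite[Theorems 5 and 6]{zzz}}]\label{thm:main}
For every $k\ge1$, $k$-PWM is an IC and IR diffusion auction mechanism, and it is optimal over $R_k$. At each $r\in R_k$ with buyer set $N$, its expected revenue is $\OPT(N)$.
\end{theorem}

\begin{proof}
(i) \emph{Feasibility.} The rule reads only the reports of valid buyers. Suppose that distinct buyers $i$ and $j$ win in their respective markets $X$ and $Y$ of size $k$, with $j$ ranked above $i$. As $i$ ranks first in $X$, we have $j\notin X$. Lemma~\ref{lem:nest} gives $X\subsetneq Y$, which contradicts $|X|=|Y|$.

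(ii) \emph{IC and IR.} Fix the reports of everyone but $i$. We may assume that $i$ is valid, since otherwise she always gets zero. Let $\mathcal{M}$ be the set of her markets of size $k$ when she invites all of $r_i$. Under any report, her markets of size $k$ belong to $\mathcal{M}$, so her utility lies in the fixed set
\[
\{0\}\cup\{v_i-q_i(X):X\in\mathcal{M}\}.
\]
The truth gives her the largest number in this set. Indeed, by~\eqref{eq:threshold} she then wins in every $X\in\mathcal{M}$ with $q_i(X)<v_i$ and in none with $q_i(X)>v_i$, and she is charged the lowest price at which she wins.

(iii) \emph{Optimality.} Under truthful reports at $r\in R_k$, each buyer's only market of size $k$ is $N$. The outcome is that of Myerson's mechanism on $N$, which attains the bound in Proposition~\ref{prop:bound}.
\end{proof}

\subsection{Impossibility of Universal Optimality}

Optimality determines each buyer's expected utility, and that utility falls when rivals are added. This gives~\cite[Theorem 7]{zzz} in an explicit form, for which two buyers already suffice.

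\begin{theorem}\label{thm:impossible}
Let $X\subsetneq Y$ be non-empty finite sets of buyers. There are $r,r^+\in R$, with buyer sets $X$ and $Y$ respectively, such that no mechanism is optimal over $\{r,r^+\}$. In particular, no mechanism is optimal over $R$.
\end{theorem}

\begin{proof}
Virtual bids near $\vh$ are positive, so some buyer $i$ wins in $X$ with positive probability. Let $r$ have $r_s=X$ and no other links, and obtain $r^+$ by giving $i$ the neighbors $Y\setminus X$. By Theorem~\ref{thm:main}, a mechanism optimal over $\{r,r^+\}$ earns $\OPT(X)$ at $r$ and $\OPT(Y)$ at $r^+$. At $r^+$, buyer $i$ can obtain her outcome at $r$ by inviting nobody. Hence IC and Lemma~\ref{lem:myerson} give
\[
\E\big[(\pi_i^X-\pi_i^Y)(v_i-\phi_i(v_i))\big]\le0.
\]
The second factor is almost surely positive, and the first is non-negative. Moreover, the first equals $1$ with positive probability: almost surely $\phi_i(v_i)<\vh$, and then, given the valuations in $X$, a buyer in $Y\setminus X$ outranks $i$ with positive probability. This is a contradiction.
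\end{proof}

The proof of Theorem~\ref{thm:main} used only one property of the sets of size $k$, namely that none properly contains another. The two theorems are therefore the two directions of one criterion.

\begin{corollary}\label{cor:antichain}
Let $\mathcal{A}$ be a family of non-empty finite sets of buyers. A mechanism that is optimal over all $r\in R$ with buyer set in $\mathcal{A}$ exists if and only if no member of $\mathcal{A}$ properly contains another. In that case, it can be chosen with non-negative payments.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:impossible}. For sufficiency, replace ``of size $k$'' by ``in $\mathcal{A}$'' in $k$-PWM and in the proof of Theorem~\ref{thm:main}. In (i), $X\subsetneq Y$ is again impossible. Part (ii) is unchanged. In (iii), $N\in\mathcal{A}$ has no proper subset in $\mathcal{A}$, so $N$ is again the only eligible market.
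\end{proof}

\section{Optimal Approximation Mechanisms}

In view of Theorem~\ref{thm:impossible}, Zhang et al.~\cite{zzz} turn to approximation. An IC and IR mechanism is \textbf{$\alpha$-optimal} if, at every $r\in R$, its expected revenue is at least $\alpha$ times that of $|N|$-PWM, that is, at least $\alpha\,\OPT(N)$.

For a valid buyer $i$, let $A_i$ be the market in which she invites nobody. She is a \textbf{potential winner} if she wins in $A_i$. Call a valid buyer $j$ \textbf{blocked} if $j\notin A_i$ for some potential winner $i$. In that case every path to $j$ passes through $i$, so $i$ is strictly closer to the seller. Of any two potential winners, the lower-ranked one blocks the other. Hence, if potential winners exist, exactly one is closest to the seller, and she is the only one who is not blocked.

\begin{framed}
\noindent\textbf{The Closest Winner of Myerson's (CWM)}

\noindent\textsc{Input:} a report profile $t'$.

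\smallskip
\noindent If potential winners exist, the one closest to the seller, say $j$, gets the item and pays $q_j(A_j)$. All other allocations and payments are zero.

\smallskip
\noindent\textsc{Output:} the resulting $\pi$ and $p$.
\end{framed}

\begin{theorem}[{\cite[Theorems 8 and 11]{zzz}}]
CWM is IC and IR. If all buyers have the same prior, with virtual bid function $\phi$ and reserve price $\tau=\inf\{x\in[\vl,\vh]:\phi(x)\ge0\}$, then CWM is $(\tau/\vh)$-optimal, and it is not $\alpha$-optimal for any larger $\alpha$.
\end{theorem}

\begin{proof}
(i) \emph{IC and IR.} Fix the reports of everyone but a valid buyer $j$. If $j\notin A_i$, her report affects neither $A_i$ nor the bids in it. So if she is blocked under one report, she is blocked under all of them and always gets zero. Otherwise, she faces Myerson's mechanism on $A_j$, a set that does not depend on her report.

(ii) \emph{The ratio.} If Myerson's mechanism on $N$ sells the item, its winner is a potential winner, so CWM sells it too. CWM charges at least $\tau$, and Myerson's mechanism charges at most $\vh$. The bound thus holds at every valuation profile.

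(iii) \emph{Tightness.} As in~\cite{zzz}, take the chain $s\to1\to\dots\to n$. CWM sells to the first buyer with a non-negative virtual bid, if there is one, at price $\tau$. Its revenue is therefore at most $\tau$. Meanwhile, $\OPT(N)=\E[\max\{0,\phi(\max_iv_i)\}]$ tends to $\vh$ as $n\to\infty$, by bounded convergence.
\end{proof}

\section{Discussion and Future Work}

The proof separates the two requirements on $k$-PWM. Incentive compatibility would hold for any family of eligible markets, because each buyer receives the best offer she could have arranged for herself. The size condition is what ensures that a single item is enough to honor all the accepted offers. Corollary~\ref{cor:antichain} settles the classes of structures that are specified by their buyer sets. A natural next step is a criterion for optimality with non-negative payments over classes that also restrict the links. Another is the sale of several items, where Lemma~\ref{lem:nest} still holds but a winner's market need not exclude the stronger winners.

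\end{document}
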